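# Dynamic Quantization in Tree Networks: The Error Exponent of Finite-Alphabet Information Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized detection on a tree, every node compresses what it has heard into a short message, and the root decides between two hypotheses. Kanoria and Montanari asked how fast the error probability can decay when messages have $m\ge3$ symbols. Their converse covers only a restricted class of rules, and its dependence on $m$ is exponentially far from their construction. We approach this question through dynamic quantization, giving each level of the tree its own alphabet. We show that a level with $m$ symbols costs a $\Theta(1/m)$ fraction of the error exponent, even under the best node-dependent rules. On the $k$-ary tree with $n$ leaves, the optimal error is therefore $\exp(-n^{\rho})$ with $k^\rho=k-k/m+O(1/m)$ in the limit of large depth. A schedule of alphabet sizes $m_h$ permits exponential decay if and only if $\sum_h1/m_h<\infty$. Finally, no fixed alphabet permits exponential decay on any family of trees of subpolynomial degree.

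## I. Introduction

Sensor networks and hierarchical organizations often reach a decision by passing summaries up a tree. A center that sees $n$ independent observations errs with probability $e^{-\Theta(n)}$. When each link carries only a few bits, the evidence is quantized again at every level, and the question is how much of it reaches the root.

Kanoria and Montanari [2] studied this problem on the $k$-ary tree with $m$-symbol messages. For $m=2$, they proved that every protocol has subexponentially decaying error. For $m\ge3$, they treated *node-oblivious* protocols, in which all internal nodes use the same rule, under additional irreducibility assumptions. Writing the error as $\exp(-n^\rho)$, they obtained
$$e^{-O(m)}\le 1-\rho\le O(1/m).$$
They left four questions open:

1. What is the optimal exponent, or at least its behavior for large $m$?
2. What can general node-dependent rules achieve when $m\ge3$?
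3. What changes when internal nodes also receive signals?
4. What happens on other networks, such as trees of slowly growing degree?

We use the idea behind DQ-SGD of Yan, Huang, Lan and Song [1]. They treat the precision of each step of a recursion as a separate variable, express the final error as an accumulation of per-step quantization losses, and optimize the schedule. Here the levels of the tree play the role of the steps. The new difficulty is that the accumulated loss must be shown to be unavoidable for *every* protocol. We do this by assigning an area to each message and tracking it from level to level.

Our contributions are the following.

- We bound the error exponent from both sides for every schedule of alphabets. The bounds cover node-dependent randomized rules and signals at all nodes, which answers questions 2 and 3.
- For a fixed alphabet, we determine $k^\rho$ within an additive $2/(m-1)$. Hence $1-\rho=\Theta(1/(m\ln k))$, which settles the large-alphabet part of question 1.
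- We give a schedule that restores exponential decay with $O(1)$ bits per node on average. A fixed alphabet needs $\log_2\log n-O(1)$ bits per node.
- We prove subexponential decay on arbitrary trees of maximum degree $n^{o(1)}$, which answers the qualitative form of question 4 for trees.

## II. Related Work

Tay, Tsitsiklis and Win showed that the error decays exponentially on trees of bounded height [3] and subexponentially on long tandems [4]. Zhang et al. analyzed one-bit messages on binary trees [5], and specific schemes with larger alphabets on regular trees [6].

The closest work is [2]. Its scheme achieves $k^\rho\ge k(1-1/m)$ when the signals are sufficiently accurate. Its converse for irreducible node-oblivious rules is
$$1-\rho\ge\frac{-\ln(1-k^{-(m-1)})}{(m-1)\ln k}.\tag{1}$$
We know of no improvement of (1), and of no earlier proof of subexponential decay on regular trees for unrestricted rules with $m\ge3$.

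Several ingredients below come from earlier work. The quantizer is essentially that of [2]. For binary messages, our area reduces to the product of the two error exponents, which is the quantity tracked in [2]. The reduction to likelihood-ratio quantizers is due to Tsitsiklis [7]. The triangle inequality in Appendix C is a planar form of the Brunn–Minkowski inequality for coconvex sets [8]. Comparing a staircase with its convex hull parallels the classical comparison of colength and multiplicity for monomial ideals.

## III. Problem Formulation

A hypothesis $s\in\{0,1\}$ has prior probabilities $\pi_0,\pi_1>0$. We write $P_s$ and $\mathbb E_s$ for probability and expectation given $s$. Conditionally on $s$, the private signals are independent with law $p_s$. As in [2], we make the following assumption.

**Assumption 1 (Finite Signals).** The laws $p_0\ne p_1$ have full support on a finite set $\mathcal X$. We put $B=\max_{s,x}\ln(1/p_s(x))$.

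Except in Theorem 4, the network is the complete $k$-ary tree of depth $t$, with $k\ge2$ and $n=k^t$ leaves. Every leaf has a signal, and any of the other nodes may have one.

A node $u$ at height $h<t$ sends its parent a message $Y_u$ from an alphabet of size $m_h\ge3$. The message is computed from the messages of its children and its own signal, if it has one. The root outputs a decision in $\{0,1\}$. The rules may differ from node to node, and may use private or shared randomness independent of the hypothesis and the signals.

We measure performance by
$$\mathcal E=-\ln\ \min_{\text{rules}}\ \Pr(\text{decision}\ne s).$$
The analogue of the dynamic quantization problem of [1] is
$$\min_{\{m_h\}}\ \sum_{h=0}^{t-1}k^{t-h}\lceil\log_2m_h\rceil\qquad\text{s.t.}\qquad\mathcal E\ge\varepsilon n.\tag{2}$$
The questions of [2] concern the value of $\mathcal E$ for the constant schedule $m_h=m$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $k$, the prior and the signal laws.

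## IV. Dynamically Quantized Aggregation

### A. Level-Wise Uniform Quantization

For $S\in[0,1]$, define the $m$-valued quantizer
$$\mathcal Q_m[S]=\frac{\min\{\lfloor mS\rfloor,\ m-1\}}{m-1}.$$
For $\lambda\ge0$, call a message $Y\in[0,1]$ *$\lambda$-reliable* if
$$\mathbb E_0e^{\lambda Y}\le1+\frac1k\qquad\text{and}\qquad\mathbb E_1e^{\lambda(1-Y)}\le1+\frac1k.$$
The number $\lambda$ is the scale of the evidence, and it plays the role of the gradient norm in [1]. The next lemma, proved in Appendix A, gives the loss at one level.

**Lemma 1 (Loss of Uniform Quantization).** *Let $S$ be the mean of $k$ conditionally independent $\lambda$-reliable messages, and let $\gamma=k-k/m$. Then $\mathcal Q_m[S]$ is $\lambda'$-reliable for*
$$\lambda'=\gamma\lambda-(m-1)\ln(2k),$$
*provided $\lambda'\ge0$. If $m$ divides $k-1$ and the messages are multiples of $1/(m-1)$, the same holds with $\gamma=k-(k-1)/m$.*

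### B. Error Exponent under Arbitrary Rules

Order the signal values by their likelihood ratio. Call a protocol *monotone* if it is deterministic and its alphabets are ordered so that every rule is nondecreasing in each input. At the root, the order is $0<1$.

**Lemma 2 (Monotone Rules Suffice; cf. [2], [7]).** *On any finite tree, with any finite alphabet sizes, some monotone protocol is optimal.*

A proof is included in Appendix B. Consider a node $u$ of a monotone protocol, and label the symbols that it sends with positive probability by $1<\dots<r$. Put
$$a_j=-\ln P_0(Y_u\ge j),\qquad b_j=-\ln P_1(Y_u\le j).$$
Then $0=a_1<\dots<a_r$ and $b_1>\dots>b_r=0$. The *staircase* of $u$ is the function $f_u$ equal to $b_j$ on $[a_j,a_{j+1})$ and to $0$ on $[a_r,\infty)$. Its *area* is
$$\ell_u=\int_0^\infty f_u(a)\,da.$$

A leaf has $\ell_u\le B^2$. A nonconstant root decision with error probabilities $e_0,e_1$ has area $\ln(1/e_0)\ln(1/e_1)$, so one of these errors is at least $e^{-\sqrt{\ell_{\rm root}}}$. A constant decision errs with probability at least $\min(\pi_0,\pi_1)$. An optimal monotone protocol therefore satisfies
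$$\mathcal E\le\sqrt{\ell_{\rm root}}+\ln\frac1{\min(\pi_0,\pi_1)}.\tag{3}$$

The following lemma is the main step of the paper. It is proved in Appendix C.

**Lemma 3 (Loss of Any Quantization).** *In a monotone protocol on any tree, let $u$ have $k\ge2$ children, with areas $\ell_1,\dots,\ell_k$ and at most $m$ symbols each, where $m\ge2$. Let $n_u$ be the number of signals in the subtree of $u$. Put $\beta_u=B^2n_u$ if $u$ has a signal, and $\beta_u=0$ otherwise. Then*
$$\ell_u\le\Big(1-\frac1m\Big)\Big(\sum_i\sqrt{\ell_i}\Big)^2+\frac1m\sum_i\ell_i+\beta_u.\tag{4}$$
*If $u$ also uses at most $m$ symbols, then*
$$\ell_u\le k\theta\sum_i\ell_i+\beta_u,\qquad\text{where}\quad\theta=\frac2{k+1}+\frac{k-1}{k+1}\Big(1-\frac1m\Big)^2.\tag{5}$$

Accumulating the losses of Lemmas 1 and 3 gives the next two theorems, with proofs in Appendices D and E.

**Theorem 1 (Error Exponent of Any Schedule).** *For every depth $t$ and every schedule,*
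$$c\,n\prod_{h=0}^{t-1}\Big(1-\frac1{m_h}\Big)\ \le\ \mathcal E\ \le\ C\,n\prod_{h=0}^{t-1}\Big(1-\frac{k-1}{k\,m_h}\Big)^{1/2}.$$
*In particular, for a fixed infinite schedule, $\mathcal E=\Theta(n)$ if $\sum_h1/m_h<\infty$, and $\mathcal E=o(n)$ otherwise.*

The factor $n$ is the order of the centralized exponent, and the product is the **accumulated quantization loss**. For example, alphabets of size about $h\ln^2h$ permit exponential decay, while alphabets of size about $h\ln h$ do not.

**Theorem 2 (Error Exponent of a Fixed Alphabet).** *Let $m_h=m\ge3$ for all $h$. Then*
$$c\,(k-k/m)^t\le\mathcal E\le C\,(k\sqrt\theta)^t.$$
*Consequently, every limit point $\rho$ of $\ln\mathcal E/\ln n$ as $t\to\infty$ satisfies*
$$k-\frac km\ \le\ k^\rho\ \le\ k-\frac km+\frac2{m-1}\tag{6}$$
*and*
$$\frac{k-1}{k+1}\Big(1-\frac1{2m}\Big)\ \le\ (1-\rho)\,m\ln k\ \le\ \frac m{m-1}.\tag{7}$$
*If $m$ divides $k-1$, then $k^\rho\ge k-k/m+1/m$.*

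Thus $1-\rho$ has order $1/(m\ln k)$, and the leading constant tends to $1$ as $k$ and $m$ grow. The last statement shows that a correction of order $1/m$ in (6) is necessary.

### C. Aggregation Algorithm

Theorem 1 turns the constraint in (2) into a bound on $\sum_h1/m_h$. Ignoring rounding, the Lagrangian is
$$\sum_h\big(k^{-h}\ln m_h+\mu/m_h\big),$$
which is minimized by $m_h=\mu k^h$. Capping the alphabets at $t$ adds at most $1$ to $\sum_h1/m_h$. For $t\ge3$, this leads to the schedule
$$m_h=\min\{3k^h,\ t\}.\tag{8}$$

Algorithm 1 attains the lower bound of Theorem 1 for any schedule. Its even warm-up height $h_0$ is a constant chosen in Appendix D.

> **Algorithm 1: Dynamically Quantized Aggregation**
>
> **Input:** depth $t>h_0$ and schedule $\{m_h\}$.
>
> 1. Each leaf sends a bit whose two error probabilities are equal and below $1/2$.
> 2. Up to height $h_0$, each pair of levels computes a majority of three bits.
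> 3. For $j\ge1$, a non-root node at height $h_0+j$ computes the mean $S$ of its children's messages. It sends $\mathcal Q_{m'_j}[S]$, where $m'_j=\min\{m_{h_0+j},(j+1)^2\}$.
> 4. The root outputs $1$ if and only if the mean of its children's messages is at least $1/2$.

**Dynamic alphabets need fewer bits than fixed alphabets.** The following comparison is proved in Appendix F.

**Theorem 3 (Communication Cost).** *Fix a sufficiently small $\varepsilon>0$, and let $t\ge3$. Schedule (8) achieves $\mathcal E\ge\varepsilon n$ with at most $8n$ bits in total and at most $\lceil\log_2t\rceil$ bits on any link. Every schedule achieving $\mathcal E\ge\varepsilon n$ satisfies*
$$\frac1t\sum_{h=0}^{t-1}\log_2m_h\ge\log_2t-\log_2\big(4\ln(C/\varepsilon)\big).$$
*In particular, a fixed alphabet needs at least $n(\log_2t-O(1))$ bits in total.*

Hence (8) is optimal within a constant factor in total cost, and within an additive constant in the length of the longest message. Forwarding exact counts also costs $O(n)$ bits in total, but its longest message has $\Theta(t)$ bits.

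## V. Discussions

### A. Arbitrary Trees

Lemma 3 does not require the tree to be regular. Combined with a balancing argument in Appendix G, it gives the following result.

**Theorem 4 (Subexponential Decay on All Trees of Small Degree).** *Consider any finite rooted tree with at most $\Delta$ children per node, in which $n\ge2$ nodes have a signal and all messages have at most $m$ symbols. Put $M=\max\{m^m,|\mathcal X|\}$. Then*
$$\mathcal E\le B\,n^{1-\frac1{4M\ln(2\Delta+4)}}+\ln\frac1{\min(\pi_0,\pi_1)}.$$
*In particular, $\mathcal E=o(n)$ whenever $m$ is fixed and $\Delta=n^{o(1)}$.*

The degree condition cannot be relaxed to $\Delta\le n^a$ for a fixed $a>0$. Such degrees allow trees of bounded height, on which exponential decay is possible [3].

### B. Comparison of the Bounds

The table evaluates the bounds on $1-\rho$. The bound (1) applies only to irreducible node-oblivious rules, while our converse $1-\rho\ge-\ln\theta/(2\ln k)$ applies to all rules.

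| $k$ | $m$ | Converse (1) | Our converse | Achievable |
|---|---|---|---|---|
| 4 | 3 | $\ge0.023$ | $\ge0.146$ | $\le0.208$ |
| 2 | 8 | $\ge0.0016$ | $\ge0.058$ | $\le0.193$ |
| 17 | 8 | $\ge1.2\times10^{-10}$ | $\ge0.041$ | $\le0.045$ |

## VI. Conclusion

Accounting for quantization one level at a time gives two-sided bounds on the error exponent of tree aggregation. These bounds determine the large-alphabet behavior of the exponent, cover unrestricted rules and internal signals, and identify exactly which schedules permit exponential decay. The exact value of $k^\rho$ inside the interval (6) remains open, and we have not treated networks with cycles.

## Appendix A: Proof of Lemma 1

Write $Y=\mathcal Q_m[S]=j/(m-1)$. Since $j/m\le S\le(j+1)/m$, the choice $\gamma=k-k/m$ gives
$$\gamma Y\le kS,\qquad\gamma(1-Y)\le k(1-S).\tag{9}$$

In the divisible case, $\gamma=k-(k-1)/m$ is an integer and $k(m-1)=m\gamma-1$. Thus $S=i/(m\gamma-1)$ for an integer $i$. The quantizer returns $j/(m-1)$ exactly when $j\gamma\le i\le(j+1)\gamma-1$. Since $kS=i/(m-1)$, the inequalities (9) hold again.

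By independence, $\mathbb E_0e^{\lambda kS}\le(1+1/k)^k<3$. Either $Y=0$ or $Y\ge1/(m-1)$, and in both cases
$$e^{\lambda'Y}-1\le\frac{e^{\gamma\lambda Y}-1}{2k}\le\frac{e^{\lambda kS}-1}{2k}.$$
Taking expectations gives $\mathbb E_0e^{\lambda'Y}\le1+1/k$. The argument for $1-Y$ under $P_1$ is identical. ∎

## Appendix B: Proof of Lemma 2

A randomized protocol is a mixture of finitely many deterministic ones, so some deterministic protocol is optimal. We modify it one node at a time, treating children before parents.

At a non-root node $u$, hold all other rules fixed. By conditional independence, the error probability has the form
$$\sum_y\big[\xi_yP_0(Y_u=y)+\zeta_yP_1(Y_u=y)\big],$$
where $\xi_y$ and $\zeta_y$ do not depend on the rule at $u$. Let $\Lambda$ be the likelihood ratio $P_1/P_0$ of the input of $u$. It is optimal to send a symbol minimizing $\xi_y+\zeta_y\Lambda$.

Assign each linear piece of this lower envelope to one symbol. Each symbol in use then corresponds to an interval of values of $\Lambda$. Order the symbols as their intervals are ordered. The likelihood ratio of a symbol is a $P_0$-average of $\Lambda$ over its interval, so it is nondecreasing in this order.

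The ratio $\Lambda$ is the product of the likelihood ratios of the inputs of $u$. By induction, it is nondecreasing in each input, and hence so is the new rule. At the root, use the Bayes decision, which is a threshold on $\Lambda$. ∎

## Appendix C: Proof of Lemma 3

**Step 1: approximating a convex function by a step function.** Let $g$ be convex, nonincreasing and piecewise linear on $[0,w]$, with $g(w)=0$. For a finite union of intervals $S\subseteq[0,w]$, define $\|S\|\ge0$ by
$$\|S\|^2=\frac12\iint_{S\times S}\min\{|g'(a)|,|g'(a')|\}\,da\,da'=\frac12\int_0^\infty\big|\{a\in S:|g'(a)|>v\}\big|^2\,dv.$$
By the second expression and the triangle inequality in $L^2$, disjoint sets satisfy
$$\|S\cup S'\|\le\|S\|+\|S'\|.\tag{10}$$
Since $|g'|$ is nonincreasing,
$$\|[0,w]\|^2=\iint_{a<a'}|g'(a')|\,da\,da'=\int_0^wg.\tag{11}$$

Suppose that a step function $\varphi$ takes at most $r$ values on $S$, and that either $\varphi\ge g$ throughout $S$ or $\varphi\le g$ throughout $S$. We claim that
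$$\int_S|\varphi-g|\ge\frac{\|S\|^2}r.\tag{12}$$

First let $r=1$. If $\varphi\ge g$ on $S$, then for $a\in S$,
$$\varphi-g(a)\ge g(\inf S)-g(a)\ge\int_{S\cap[0,a]}|g'|.$$
If $\varphi\le g$ on $S$, then similarly $g(a)-\varphi\ge\int_{S\cap[a,w]}|g'|$. In both cases, integrating over $a\in S$ gives at least $\|S\|^2$. For general $r$, apply this to each level set of $\varphi$ in $S$, and use Cauchy–Schwarz and (10).

**Step 2: one child.** Let $f_i$ be the staircase of child $i$, supported on $[0,w_i)$. Let $g_i$ be the lower convex hull of its points $(a_j,b_j)$. Then $g_i$ is nonincreasing, $g_i(w_i)=0$ and $g_i\le f_i$. Put $\alpha_i=(\int g_i)^{1/2}$.

The function $f_i$ takes at most $m-1$ values on $[0,w_i)$. By (11) and (12), $\ell_i-\alpha_i^2\ge\alpha_i^2/(m-1)$, that is,
$$\alpha_i^2\le(1-1/m)\,\ell_i.\tag{13}$$

**Step 3: combining the children.** List the edges of $g_1,\dots,g_k$ from steepest to flattest. By convexity, each child's edges keep their order. Join them into a convex function $g$ on $[0,w]$, where $w=\sum_iw_i$ and $g(w)=0$. From now on, $\|\cdot\|$ refers to this $g$.

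The part of $[0,w]$ occupied by the edges of child $i$ has size $\alpha_i$, since $\|\cdot\|$ depends only on widths and slopes. Therefore
$$\alpha:=\Big(\int_0^wg\Big)^{1/2}\le\sum_i\alpha_i.\tag{14}$$

Now walk through tuples of child symbols, starting with the lowest symbol of every child. Take the listed edges in turn. For an edge of child $i$, raise that child's symbol one step at a time from the left endpoint of the edge to the right endpoint, keeping the other symbols fixed.

Associate with each visited tuple the sum of its $k$ points, and let $F$ be the staircase through these sums. Over an edge of child $i$, the graphs of $F$ and $g$ are obtained from those of $f_i$ and $g_i$ by the same translation. Hence $F\ge g$ on $[0,w]$, $F=0$ on $[w,\infty)$, and
$$\int_0^w(F-g)=\sum_i(\ell_i-\alpha_i^2).\tag{15}$$
The walk has at most $k(m-1)$ steps, so $F$ takes at most $k(m-1)$ values on $[0,w)$.

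**Step 4: the parent.** Suppose first that $u$ has no signal. Let it send $y$ on a visited tuple $(y_1,\dots,y_k)$. Monotonicity and independence give
$$P_0(Y_u\ge y)\ge\prod_iP_0(Y_i\ge y_i),\qquad P_1(Y_u\le y)\ge\prod_iP_1(Y_i\le y_i).$$
Thus the point of $y$ is coordinatewise at most the sum associated with the tuple. It follows that $f_u\le F$, and we put $\varphi=f_u$.

If $u$ has a signal, let $y$ be its output when that signal takes its lowest value. The first inequality is unchanged, and the second holds with an extra factor $e^{-B}$ on the right. Hence $f_u\le F+B$, and we put $\varphi=\max\{f_u-B,0\}$. Every symbol in use has $P_0$-probability at least $e^{-Bn_u}$, so $f_u$ vanishes beyond $Bn_u$.

In both cases,
$$0\le\varphi\le F,\qquad\ell_u\le\int\varphi+\beta_u.$$
By (14) and (15),
$$\int\varphi\le\int F\le\sum_i\ell_i+\sum_{i\ne j}\alpha_i\alpha_j.$$
Substituting (13) proves (4).

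**Step 5: using the parent's alphabet.** Suppose that $u$ has at most $m$ symbols, so that $\varphi$ has at most $m-1$ nonzero values. Split $[0,w)$ into $S=\{\varphi>g\}$ and $T=\{\varphi\le g\}$. Put
$$\sigma=\|S\|,\qquad\tau=\|T\|,\qquad d=\int_S(\varphi-g).$$
By (10), and by (12) applied to $\varphi$ on $S$ and on $T$,
$$\alpha\le\sigma+\tau,\qquad d\ge\frac{\sigma^2}{m-1},\qquad\int\varphi\le\alpha^2+d-\frac{\tau^2}m.\tag{16}$$

Next, $\int_S(F-g)\ge d$, and (12) applied to $F$ gives $\int_T(F-g)\ge\tau^2/(k(m-1))$. Also, (14) gives $k\sum_i\alpha_i^2\ge\alpha^2$. Hence (15) yields
$$k\sum_i\ell_i\ge\alpha^2+kd+\frac{\tau^2}{m-1}.\tag{17}$$

Write $q=1-1/m$ and $\kappa=(k-1)/(k+1)$. Then $1-\theta=\kappa(1-q^2)$ and $k\theta-1=\kappa(1+kq^2)>0$. By (16) and (17),
$$k\theta\sum_i\ell_i-\int\varphi\ \ge\ U\sigma^2+V\tau^2-(1-\theta)(\sigma+\tau)^2,$$
where
$$U=\frac{k\theta-1}{m-1},\qquad V=\frac\theta{m-1}+\frac1m=(1-q^2)\frac{m-\kappa}{m-1}.$$
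By Cauchy–Schwarz, the right-hand side is nonnegative if $(1-\theta)(1/U+1/V)\le1$. We have
$$\frac{1-\theta}V=\frac{(k-1)q}{2+(k-1)q},\qquad\frac{1-\theta}U=\frac{q(1+q)}{1+kq^2}\le\frac{2q}{1+kq^2}\le\frac2{2+(k-1)q}.$$
The last inequality is equivalent to $(1-q)^2\ge0$. The two bounds sum to $1$, which proves (5). ∎

## Appendix D: Proof of Theorem 1

**Upper bound.** Take an optimal monotone protocol, and let $L_h$ be the largest area at height $h$. A subtree of height $h$ contains at most $2k^h$ signals. By (4),
$$L_h\le G_hL_{h-1}+2B^2k^h,\qquad G_h=k^2\Big(1-\frac{k-1}{k\,m_{h-1}}\Big)\ge\frac{3k}2.$$
Since $L_0\le B^2$,
$$L_t\le B^2\Big(1+2\sum_{h\ge1}(2/3)^h\Big)\prod_{h=1}^tG_h=5B^2\prod_{h=1}^tG_h.\tag{18}$$
Now apply (3). Its additive constant is absorbed because $\prod_hG_h\ge1$.

**Lower bound.** We analyze Algorithm 1, which ignores internal signals. Choose $A\subseteq\mathcal X$ with $p_0(A)<p_1(A)$. A leaf with signal $x$ sends $1$ with probability
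$$\frac12+\frac12\Big(\mathbf 1_A(x)-\frac{p_0(A)+p_1(A)}2\Big).$$
Both of its error probabilities equal $\delta=\frac12-\frac14(p_1(A)-p_0(A))<\frac12$.

Two levels can compute a majority of three independent bits with three symbols per message. One intermediate node sends the sum of two bits, and another forwards a third bit. This replaces $\delta$ by $3\delta^2-2\delta^3$, and the iterates of this map tend to $0$. Put
$$\lambda_0=1+\ln(2k)\sum_{j\ge1}(j+1)^2(3/4)^j.$$
Choose $h_0$ so that the error at height $h_0$ is at most $e^{-\lambda_0}/k$. The bits at this height are $\lambda_0$-reliable, and $h_0$ does not depend on the schedule.

Let $\gamma_j=k(1-1/m'_j)\ge4/3$, and define $\lambda_j=\gamma_j\lambda_{j-1}-(m'_j-1)\ln(2k)$. Then
$$\frac{\lambda_j}{\gamma_1\cdots\gamma_j}\ge\lambda_0-\ln(2k)\sum_{i=1}^j(i+1)^2(3/4)^i\ge1.\tag{19}$$
By Lemma 1, the messages at height $h_0+j$ are $\lambda_j$-reliable.

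Put $J=t-1-h_0$. By Markov's inequality, the root errs with probability at most $3e^{-k\lambda_J/2}$ under either hypothesis. Moreover,
$$1-\frac1{m'_j}\ge\Big(1-\frac1{m_{h_0+j}}\Big)\Big(1-\frac1{(j+1)^2}\Big),\qquad\prod_{j\ge1}\Big(1-\frac1{(j+1)^2}\Big)=\frac12.$$
Therefore
$$\mathcal E+\ln3\ge\frac{k^{-h_0}}4\,n\prod_{h=0}^{t-1}\Big(1-\frac1{m_h}\Big).$$
Guessing the likelier hypothesis shows that $\mathcal E\ge\ln2$. This absorbs the term $\ln3$ and also covers the depths $t\le h_0$.

Finally, each product in the theorem has a positive limit exactly when $\sum_h1/m_h<\infty$. ∎

## Appendix E: Proof of Theorem 2

The lower bound on $\mathcal E$ is a case of Theorem 1. For the upper bound, use (5) in place of (4), so that $G_h=k^2\theta$. Since $k\theta=1+\kappa(1+kq^2)\ge3/2$, the estimate (18) still applies. Together with (3), it gives $\mathcal E\le C(k\sqrt\theta)^t$.

Thus $kq\le k^\rho\le k\sqrt\theta$. Since $\theta=q^2+2(1-q^2)/(k+1)$, concavity of the square root gives
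$$k\sqrt\theta\le kq+\frac k{k+1}\cdot\frac{1-q^2}q\le kq+\frac2{m-1}.$$
This proves (6). Inequality (7) follows from
$$\frac{1-\theta}2\le-\frac{\ln\theta}2\le(1-\rho)\ln k\le-\ln q\le\frac1{m-1}.$$

If $m$ divides $k-1$, run Algorithm 1 with $m'_j=m$, choosing $h_0$ for $\lambda_0=1+m\ln(2k)$. The second part of Lemma 1 applies at every level after the warm-up, with $\gamma=k-(k-1)/m\ge3$. As in (19), we get $\lambda_j\ge\gamma^j$. Since $h_0$ does not depend on $t$, it follows that $k^\rho\ge\gamma$. ∎

## Appendix F: Proof of Theorem 3

Schedule (8) satisfies
$$\sum_{h<t}\frac1{m_h}\le\sum_{h<t}\Big(\frac1{3k^h}+\frac1t\Big)\le\frac53.$$
Since $1-x\ge e^{-3x/2}$ on $[0,1/3]$, Theorem 1 gives $\mathcal E\ge ce^{-5/2}n$. The total number of bits is at most
$$n\sum_{h\ge0}k^{-h}(3+h\log_2k)\le8n.$$

Conversely, suppose that $\mathcal E\ge\varepsilon n$. Theorem 1 gives $\varepsilon\le C\exp(-\frac14\sum_h1/m_h)$. By the inequality of arithmetic and geometric means,
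$$\Big(\prod_{h<t}m_h\Big)^{-1/t}\le\frac1t\sum_{h<t}\frac1{m_h}\le\frac{4\ln(C/\varepsilon)}t.$$
Taking logarithms gives the stated bound. For a fixed alphabet, the $n$ leaves alone send $n\lceil\log_2m\rceil$ bits. ∎

## Appendix G: Proof of Theorem 4

Fix an optimal deterministic protocol. We first simulate it on a balanced tree, using the classical technique for balancing formulas [9].

A *cluster* is the subtree of a node, with the subtree of at most one proper descendant removed. We call the removed part the *hole*. Once the signals in a cluster are fixed, its outgoing message is a function of the message from the hole, or a constant if there is no hole. Call this function the *behavior* of the cluster. There are at most $m^m$ behaviors.

The *weight* of a set of nodes is its number of signals. We split a cluster of weight $w\ge2$ as follows.

- **No hole.** Let $v$ be the deepest node whose subtree has weight greater than $w/2$. The parts are the cluster that remains when this subtree is removed, the node $v$ itself, and the subtrees of its children. Each has weight at most $w/2$.
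- **One hole.** On the path from the top of the cluster to the hole, let $v$ be the deepest node whose subtree within the cluster has weight greater than $w/2$. Split at $v$ in the same way. At most one part has weight greater than $w/2$. That part lies off the path and has no hole, so we split it once more by the first case.

This gives at most $K=2\Delta+4$ parts of weight at most $w/2$. Each part is a cluster or a single node, and their behaviors and signals determine the behavior of the whole cluster. Discard the parts of weight $0$, which are constant. Replace each part of weight $1$ by its signal, and recurse on the others.

We obtain a protocol with the same decision on a new tree. Its signals are at the leaves, and its messages have at most $M$ symbols. Every internal node has between $2$ and $K$ children, each with at most half its weight. By Lemma 2, we may replace this protocol by an optimal monotone one on the new tree without increasing the error.

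Put $\eta=1/(4M\ln K)$. We show by induction that a node of weight $w$ has area at most $B^2w^{2-2\eta}$. This holds at the leaves. At an internal node whose children have weights $w_i$,
$$\Big(\sum_iw_i^{1-\eta}\Big)^2\le K^{2\eta}w^{2-2\eta},\qquad\sum_iw_i^{2-2\eta}\le(w/2)^{1-2\eta}\,w\le\tfrac12K^{2\eta}w^{2-2\eta}.$$
Since $K^{2\eta}=e^{1/(2M)}$, inequality (4) bounds its area by
$$B^2w^{2-2\eta}\,e^{1/(2M)}\Big(1-\frac1{2M}\Big)\le B^2w^{2-2\eta}.$$
Applying (3) at the root completes the proof. ∎
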